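\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\Nb}{\mathcal{N}}

\title{A Short Proof of Asymptotic Normality for Difference-in-Differences with Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a policy spills over to nearby units, its direct effect can be estimated by a doubly robust difference-in-differences estimator. \citet{xu} shows that this estimator is asymptotically normal by appealing to limit theory for network dependent variables. I give a short, self-contained proof. After the units are grouped into cubes, one identity for the characteristic function reduces normality to bounds on third moments and on three covariances. A single covariance inequality supplies these bounds and also the law of large numbers. No sums over quadruples of units arise, and the fourth-order rate condition of the original theorem is not needed.
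\end{abstract}

\section{Introduction}

A policy adopted in one place often changes outcomes in other places, and nearby places tend to adopt policies together. Both features make observations dependent. \citet{xu} develops a difference-in-differences (DID) estimator for this setting. The main result there, Theorem 4.2, states that a doubly robust GMM estimator is asymptotically normal, even when the exposure mapping is misspecified and interference has unbounded range.

The original proof shows that the moment functions are $\psi$-dependent. It then invokes the law of large numbers and the central limit theorem of \citet{kms}, the uniform convergence result of \citet{newey}, and the GMM theorems of \citet{nm}. Most of the difficulty lies in the central limit theorem. Its proof uses Stein's equation with one neighborhood around each unit, and must show that the sum of products of neighboring observations concentrates around its mean. This calls for a bound on a sum of covariances over quadruples of units, and for a rate condition that controls this sum.

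In this paper, I prove the theorem without that step. I group the units into cubes, so that each cube has a bounded number of neighbors, and remove two layers of neighbors from the characteristic function. Removing the second layer lets the expectation of each local product factor out, so there is no concentration left to prove. The only moment calculation remaining is that a sum over $m$ units has variance of order at most $m$. The only result on dependent variables that I cite is the covariance inequality for two bounded mixing variables.

\citet{xu} notes that the regularity conditions of the theorem force outcomes to be bounded, and the proof in Appendix \ref{sec:proof} uses this fact. Appendix \ref{sec:unbounded} shows that the same argument covers unbounded outcomes under the stated moment conditions, provided the variance of the normalized sample moments stays bounded.

\textbf{Related Literature}: Later work on GMM and DID under network dependence also relies on the limit theory of \citet{kms}; see \citet{sasaki}, \citet{sato}, and \citet{tagawa}. The central limit theorems for mixing fields in \citet{bolthausen} and \citet{jp} likewise require a fourth-order calculation. The devices I use in its place are known. The differential equation for the characteristic function, with successive removal of neighborhoods, is due to \citet{tikhomirov}, following \citet{stein}. See \citet{gr} for random fields and \citet{cs} for nested neighborhoods. Grouping into cubes to bound the number of neighbors appears in \citet{ab} and \citet{py}. The closest recent argument is that of \citet{cxy}, who combine cubes with Stein's method. They treat stationary point processes with prescribed decay rates, whereas the dependence coefficients here may change with the population. My contribution is to show that a short form of this method suffices under the conditions of \citet{xu}. The localization behind Lemma \ref{lem:cov} follows \citet{xu} and \citet{kms}, and the GMM linearization is the standard one of \citet{nm}. Both are proved below.

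\section{Setup}

\subsection{Environment}

The population is a finite set $D_M\subset\mathbb{R}^d$ of size $n=|D_M|$, with distance $\rho(i,j)=\max_l|i_l-j_l|$. Let
\[
\Nb(i,s)=\{j\in D_M:\rho(i,j)\le s,\ j\ne i\}.
\]
Unit $i$ has fixed attributes $z_i$, a random treatment $W_i\in\{0,1\}$, and unobservables $U_{it}$ in periods $t=1,2$. Its potential outcome $y_{it}(\bm w)=y_{it}(w_i,\bm w_{-i})$ is a nonrandom function of $(\bm w,z_i,U_{it})$. Write $Y_{it}=y_{it}(\bm W)$ and $\Delta Y_i=Y_{i2}-Y_{i1}$. The exposure $G_i$ takes values in a finite set and depends only on the treatments in $\Nb(i,K)$, where $K$ is fixed. The data on unit $i$ are $X_i=(Y_{i1},Y_{i2},W_i,G_i,z_i)$.

All probabilities are conditional on the attributes, and $\E_D$ stands for $n^{-1}\sum_{i\in D_M}\E$. Limits are taken as $M\to\infty$. The constant $C$ may change from line to line, but it does not depend on $M$, on the parameter value, or on the units involved.

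\subsection{Estimand of Interest}

Fix an exposure level $g$. The target is
\[
\tau^*(g)=\frac1n\sum_{i\in D_M}\E\big[y_{i2}(1,\bm W_{-i})-y_{i2}(0,\bm W_{-i})\mid W_i=1,G_i=g,z_i\big].
\]
When the exposure mapping is correctly specified, this is the direct average treatment effect on the treated. Correct specification of the mapping is not assumed.

\section{Identification}

The assumptions are numbered as in \citet{xu}, except that Assumption \ref{as:pt} is called $3'$ there.

\begin{assumption}\label{as:overlap}
(Overlap) For $w=0,1$, the probabilities $P(W_i=w\mid z_i)$ and $P(G_i=g\mid W_i=w,z_i)$ are bounded away from zero.
\end{assumption}

\begin{assumption}\label{as:na}
(No Anticipation) $y_{i1}(\bm w)=y_{i1}(\bm 0)$ for every $\bm w$.
\end{assumption}

\begin{assumption}\label{as:pt}
(Parallel Trends) For each $i$, $\E[y_{i2}(0,\bm W_{-i})-y_{i1}(\bm 0)\mid W_i=w,G_i=g,z_i]$ is the same for $w=0$ and $w=1$.
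\end{assumption}

Let $\pi_w(z_i)=P(W_i=w,G_i=g\mid z_i)$ and $\mu_w(z_i)=\E[\Delta Y_i\mid W_i=w,G_i=g,z_i]$. Denote their working models by $\eta_w$ and $m_w$. Thus $\eta_w$ is the product of the models for the two propensity scores in Assumption \ref{as:overlap}. Define
\[
A_{wi}=\frac{\mathbf 1\{W_i=w,G_i=g\}}{\eta_w(z_i)}\big(\Delta Y_i-m_w(z_i)\big)+m_w(z_i).
\]
The following is the double robustness result of \citet{xu}.

\begin{proposition}\label{prop:dr}
Let Assumptions \ref{as:overlap}--\ref{as:pt} hold. If $(\eta_0,\eta_1)=(\pi_0,\pi_1)$ or $(m_0,m_1)=(\mu_0,\mu_1)$, then $\E_D[A_{1i}-A_{0i}]=\tau^*(g)$.
\end{proposition}

\section{Asymptotic Properties of the GMM Estimator}

Index the working models by a finite-dimensional parameter $\gamma$, and let $\theta=(\gamma',\tau)'$. The vector $q(X_i,\theta)$ stacks the researcher's moment functions for $\gamma$ and a last element $A_{1i}(\gamma)-A_{0i}(\gamma)-\tau$. With $\bar q(\theta)=n^{-1}\sum_i q(X_i,\theta)$ and a symmetric weighting matrix $\widehat\Psi$, the estimator $\hat\theta$ minimizes
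\[
\widehat Q(\theta)=\bar q(\theta)'\widehat\Psi\bar q(\theta)
\]
over $\Theta$. Let $\theta^*_M$ solve $\E\bar q(\theta)=0$, and let $\Psi_M$ be the nonrandom counterpart of $\widehat\Psi$. Put
\begin{gather*}
\Omega_M=\Var\big(\sqrt n\,\bar q(\theta^*_M)\big),\qquad R_M=\E\nabla_\theta\bar q(\theta^*_M),\\
B_M=(R_M'\Psi_MR_M)^{-1}R_M'\Psi_M,\qquad V_M=B_M\Omega_MB_M'.
\end{gather*}
The GMM regularity conditions, including a moment of order $p>4$, are collected in Assumption \ref{as:gmm} in Appendix \ref{sec:proof}. The conditions on dependence are as follows.

\begin{assumption}\label{as:domain}
$n\to\infty$, and distinct units are at distance at least $\rho_0>1$.
\end{assumption}

Unit cubes centered at the units are therefore disjoint. Comparing volumes gives
\begin{equation}\label{eq:shell}
\big|\{j\in D_M:s\le\rho(i,j)<s+1\}\big|\le Cs^{d-1},\qquad s=0,1,2,\dots
\end{equation}
The shell $s=0$ consists of $i$ alone, so $0^{d-1}$ is read as $1$ throughout.

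\begin{assumption}\label{as:ani}
(Approximate Neighborhood Interference) Let $\bm W^{(i,s)}$ be $\bm W$ with all treatments farther than $s$ from $i$ set to zero, and let
$\kappa_M(s)=\max_i\E|y_{i2}(\bm W)-y_{i2}(\bm W^{(i,s)})|$.
Then $\sup_M\kappa_M(s)\to0$ as $s\to\infty$.
\end{assumption}

\begin{assumption}\label{as:mix}
Let $\epsilon_i=(W_i,U_{i1},U_{i2})$. Whenever $H,H'\subseteq D_M$ are at distance at least $s$, the $\alpha$-mixing coefficient between $(\epsilon_i)_{i\in H}$ and $(\epsilon_i)_{i\in H'}$ is at most $(|H|+|H'|)\widehat\alpha(s)$.
\end{assumption}

Assumption \ref{as:ani} is a version of the condition of \citet{leung}. The two sources of dependence are combined in
\[
\tk_{M,s}=\begin{cases}1,& s\le3\max\{K,\rho_0\},\\ \kappa_M(s/3)+s^d\widehat\alpha(s/3),&\text{otherwise.}\end{cases}
\]

\begin{assumption}\label{as:sum}
$\sum_{s\ge1}s^{d-1}\tk_{M,s}\le C$.
\end{assumption}

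Let $a_M(i,s)$ be the maximum of $|\Nb(i,r_M)\setminus\Nb(j,s-1)|$ over the units $j$ in the shell \eqref{eq:shell}, or zero if the shell is empty. Define\footnote{The term $s=0$ is present in the condition of \citet{kms} from which Assumption \ref{as:clt} is adapted. If overlap holds at two exposure levels, including it makes no difference to the proofs. Each unit $i$ then has a neighbor $j$ within distance $K$, and the term $s=\lfloor\rho(i,j)\rfloor\ge1$ of $\Gamma_{M,1}$ is already at least $|\Nb(i,r_M)|-C$.}
\[
\Gamma_{M,k}=\sum_{i\in D_M}\sum_{s\ge0}s^{d-1}a_M(i,s)^k\,\tk_{M,s}^{1-(2+k)/p}.
\]

\begin{assumption}\label{as:clt}
Let $\sigma_M^2=n\lambda'\Omega_M\lambda$ for a fixed $\lambda\ne0$. For some $r_M\to\infty$,
\[
\Gamma_{M,k}/\sigma_M^{2+k}\to0\quad(k=1,2)\qquad\text{and}\qquad n^2\,\tk_{M,r_M}^{1-1/p}/\sigma_M\to0.
\]
\end{assumption}

Dependence enters the proof through one inequality. For complex variables, I write $\Cov(F,F')=\E[FF']-\E F\,\E F'$.

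\begin{lemma}\label{lem:cov}
Let Assumptions \ref{as:na} and \ref{as:domain}--\ref{as:mix} hold, and let $H,H'\subseteq D_M$ be at distance at least $s\ge0$. Let $F$ be a complex function of $(X_i)_{i\in H}$ whose modulus and whose Lipschitz constant in each $X_i$ are at most $a$. Let $F'$ satisfy the same conditions with $H'$ and $a'$. Then
\[
|\Cov(F,F')|\le Caa'(|H|+|H'|)\,\tk_{M,s}.
\]
\end{lemma}

Call an array $\{Z_i\}$ \emph{regular} if each $Z_i$ is a real function of $X_i$ with mean zero, and with modulus and Lipschitz constant at most $C$. Apply Lemma \ref{lem:cov} to pairs of units and sum over the shells \eqref{eq:shell}. By Assumption \ref{as:sum}, a regular array satisfies
\begin{equation}\label{eq:var}
\E\Big(\sum_{i\in H}Z_i\Big)^2\le C|H|\sum_{s\ge0}s^{d-1}\tk_{M,s}\le C|H|\qquad\text{for all }H\subseteq D_M.
\end{equation}

The next lemma takes the place of the fourth-order calculation. It makes no assumption about dependence.

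\begin{lemma}\label{lem:cf}
Let $\xi_c$, $c\in\mathbb Z^d$, be real variables with mean zero and finite third moments, all but finitely many of them zero. Suppose $S=\sum_c\xi_c$ has variance one, and let $\varphi$ be its characteristic function. Put $T_{kc}=\sum_{c':\rho(c,c')\le k}\xi_{c'}$ and $J_c=1-e^{-\im tT_{1c}}$. Then
\begin{equation}\label{eq:cf}
\begin{aligned}
|\varphi'(t)+t\varphi(t)|\le{}&5^{3d+1}t^2\sum_c\E|\xi_c|^3+|t|\sum_c|\Cov(\xi_c,S-T_{1c})|\\
&+\sum_c\big|\Cov\big(\xi_c,e^{\im t(S-T_{1c})}\big)\big|+\sum_c\big|\Cov\big(\xi_cJ_c,e^{\im t(S-T_{2c})}\big)\big|.
\end{aligned}
\end{equation}
\end{lemma}

When the $\xi_c$ are sums over cubes, the two arguments of every covariance in \eqref{eq:cf} are separated by a full layer of cubes. Lemma \ref{lem:cov} bounds these covariances, and \eqref{eq:var} bounds the third moments.

\begin{lemma}\label{lem:clt}
Let Assumptions \ref{as:na} and \ref{as:domain}--\ref{as:sum} hold, and suppose that for some $r_M>0$,
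\begin{equation}\label{eq:rate}
n^{-3/2}\sum_{i\in D_M}|\Nb(i,r_M)|\to0\qquad\text{and}\qquad n^{3/2}\tk_{M,r_M}\to0.
\end{equation}
If $\{Z_i\}$ is regular and $S=n^{-1/2}\sum_iZ_i$ has variance one, then $S\overset{d}\to N(0,1)$.
\end{lemma}

\begin{theorem}[\citealp{xu}, Theorem 4.2]\label{thm:main}
Let Assumptions \ref{as:overlap}--\ref{as:clt} and \ref{as:gmm} hold. Suppose that at $\theta^*_M$ either the propensity score models or the models $m_0,m_1$ are correct. Then the last element of $\theta^*_M$ is $\tau^*(g)$, and
\[
V_M^{-1/2}\sqrt n\,(\hat\theta-\theta^*_M)\overset{d}\to N(0,I).
\]
\end{theorem}

\begin{remark}
The proof uses Assumption \ref{as:clt} only to obtain \eqref{eq:rate}. That condition asks for a radius within which the average unit has $o(\sqrt n)$ neighbors and at which the dependence coefficient is $o(n^{-3/2})$. None of $\theta_M^*$, $R_M$, $\Psi_M$, and $\Omega_M$ has to converge.
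\end{remark}

\section{Conclusion}

Asymptotic normality of the doubly robust DID estimator follows from a covariance inequality, an identity for the characteristic function, and the usual GMM linearization. The case $k=2$ of Assumption \ref{as:clt} can be dropped, with bounded or unbounded outcomes. The argument relies on each cube having boundedly many neighbors, so it does not replace the theorem of \citet{kms} on general networks. Variance estimation, a separate result in \citet{xu}, is not revisited here.

\appendix
\numberwithin{equation}{section}
\numberwithin{assumption}{section}

\section{Proofs}\label{sec:proof}

\begin{assumption}\label{as:gmm}
Let $l$ denote any element of $q$ or $\nabla_\theta q$.
\begin{enumerate}
\item[(i)] $\widehat\Psi-\Psi_M\overset{p}\to0$, where $\Psi_M$ is positive semidefinite and $\|\Psi_M\|\le C$.
\item[(ii)] $\Theta$ is compact and contains a ball of fixed radius around each $\theta^*_M$, and $\E\bar q(\theta^*_M)=0$. The function $Q_M(\theta)=\E\bar q(\theta)'\,\Psi_M\,\E\bar q(\theta)$ satisfies $\liminf_M\inf_{\|\theta-\theta^*_M\|\ge\delta}Q_M(\theta)>0$ for every $\delta>0$.
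\item[(iii)] $q$ is continuously differentiable on the interior of $\Theta$. For some $p>4$, $\E\sup_\theta\|q(X_i,\theta)\|^p\le C$ and $\E\sup_\theta\|\nabla_\theta q(X_i,\theta)\|^2\le C$.
\item[(iv)] $|l(X_i,\theta)-l(X_i,\tilde\theta)|\le b(X_i)h(\|\theta-\tilde\theta\|)$, where $b\ge0$, $\E b(X_i)\le C$, and $h(u)\downarrow0$ as $u\downarrow0$.
\item[(v)] The eigenvalues of $\Omega_M$ and $R_M'\Psi_MR_M$ are bounded away from zero.
\item[(vi)] $l(X_i,\theta)$ is Lipschitz in $X_i$ on the domain of $X_i$, with constant at most $C$.
\item[(vii)] $|Y_{it}|\le C$.
\end{enumerate}
\end{assumption}

Parts (i)--(vi) regroup the twelve conditions of Assumption A.1 in \citet{xu}. I have made uniformity explicit in the bounds on $\Psi_M$ and $R_M'\Psi_MR_M$, in the Lipschitz constant, and in Assumption \ref{as:sum}. The original proof relies on the same reading, since it works at the moving point $\theta_M^*$ and invokes a GMM theorem for fixed finite matrices.

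Part (vii) is stated in \citet{xu}, directly below that assumption, as a necessary condition for (vi).\footnote{Switching $W_i$ at $G_i=g$ changes the last element of $q$ by $(1/\eta_0+1/\eta_1)\Delta Y_i$ plus a constant. On a product domain, (vi) therefore confines each outcome to an interval of bounded length, which is all that the proof uses.} Appendix \ref{sec:unbounded} does without it. A real Lipschitz function extends to the whole Euclidean space with the same Lipschitz constant and the same bound on its modulus \citep{mcshane}, so I regard such functions of $X_i$ as defined everywhere.

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:dr}}:

Suppressing $z_i$, we have $\E A_{wi}=\mu_w+(\pi_w/\eta_w-1)(\mu_w-m_w)$, which equals $\mu_w$ in either case. By Assumptions \ref{as:na} and \ref{as:pt}, for both $w=0$ and $w=1$,
\[
\mu_w=\E[y_{i2}(w,\bm W_{-i})-y_{i1}(\bm0)\mid W_i=1,G_i=g,z_i].
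\]
Subtract and average over $i$. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:cov}}:

For $s\le3\max\{K,\rho_0\}$, use $|\Cov(F,F')|\le2aa'$. Otherwise, replace $Y_{i2}$ by $y_{i2}(\bm W^{(i,s/3)})$ in every $X_i$. In $L_1$, this moves $F$ by at most $a|H|\kappa_M(s/3)$ and $F'$ by at most $a'|H'|\kappa_M(s/3)$. The covariance therefore moves by at most $2aa'(|H|+|H'|)\kappa_M(s/3)$.

By Assumption \ref{as:na} and $s/3>K$, the new $X_i$ depends only on the $\epsilon_j$ with $\rho(i,j)\le s/3$. Hence the new $F$ and $F'$ depend on two sets of $\epsilon_j$ at distance at least $s/3$, with at most $Cs^d(|H|+|H'|)$ elements in total. Two real variables bounded by $a$ and $a'$, with mixing coefficient $\alpha$, have covariance at most $4aa'\alpha$ in modulus \citep[Theorem A.5]{hh}. Applied to real and imaginary parts, this bounds the new covariance by $Caa'(|H|+|H'|)s^d\widehat\alpha(s/3)$. \qed

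\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:cf}}:

Since $e^{\im tS}=e^{\im t(S-T_{1c})}+J_ce^{\im tS}$ and $\E\xi_c=0$,
\begin{equation}\label{eq:id}
\E[\xi_ce^{\im tS}]=\Cov\big(\xi_c,e^{\im t(S-T_{1c})}\big)+\E[\xi_cJ_c]\,\varphi(t)+\Cov\big(\xi_cJ_c,e^{\im tS}\big).
\end{equation}
Let $\nu_c=\sum_{c':\rho(c,c')\le2}\|\xi_{c'}\|_3$. It bounds the $L_3$ norms of $\xi_c$, $T_{1c}$, and $T_{2c}$, and convexity gives $\sum_c\nu_c^3\le5^{3d}\sum_c\E|\xi_c|^3$. Also,
\[
|J_c-\im tT_{1c}|\le\tfrac12t^2T_{1c}^2,\qquad|J_c|\le|tT_{1c}|,\qquad\big|e^{\im tS}-e^{\im t(S-T_{2c})}\big|\le|tT_{2c}|.
\]
By H\"older's inequality, replacing $e^{\im tS}$ by $e^{\im t(S-T_{2c})}$ in the last term of \eqref{eq:id} costs at most $2t^2\nu_c^3$. In the middle term, replacing $\E[\xi_cJ_c]$ by
\[
\im t\,\E[\xi_cT_{1c}]=\im t\,\E[\xi_cS]-\im t\Cov(\xi_c,S-T_{1c})
\]
costs at most $t^2\nu_c^3/2$. Now sum over $c$, using $\sum_c\E[\xi_cS]=1$ and $\varphi'(t)=\im\sum_c\E[\xi_ce^{\im tS}]$. \qed

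\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:clt}}:

Write $r=r_M$. For $c\in\mathbb Z^d$, let $H_c$ be the set of units in the cube $rc+[0,r)^d$. Put $n_c=|H_c|$ and $\xi_c=n^{-1/2}\sum_{i\in H_c}Z_i$. I bound the right side of \eqref{eq:cf} for $t$ in a fixed bounded interval.

We have $|\xi_c|\le Cn_c/\sqrt n$, and $\E\xi_c^2\le Cn_c/n$ by \eqref{eq:var}. Units in one cube are within distance $r$ of each other, so
\[
\sum_c\E|\xi_c|^3\le Cn^{-3/2}\sum_cn_c^2\le Cn^{-3/2}\sum_i\big(1+|\Nb(i,r)|\big)\to0.
\]

In each covariance in \eqref{eq:cf}, the two arguments involve sets of units at distance at least $r$. Lemma \ref{lem:cov}, applied to pairs of units, bounds the first sum of covariances by $Cn\tk_{M,r}$. For the other two sums, apply it with $a=Cn_c/\sqrt n$, $a'=C$, and $|H|+|H'|\le n$. As $\sum_cn_c=n$, both are at most $Cn^{3/2}\tk_{M,r}$.

Thus $\varphi'(t)+t\varphi(t)\to0$ uniformly on bounded intervals, and
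\[
\varphi(t)-e^{-t^2/2}=\int_0^te^{(u^2-t^2)/2}\big(\varphi'(u)+u\varphi(u)\big)\,du\to0.
\]
L\'evy's continuity theorem completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}}:

The last equation in $\E\bar q(\theta_M^*)=0$ and Proposition \ref{prop:dr} identify the last element of $\theta_M^*$. For the limit distribution, I first establish three facts:
\begin{enumerate}
\item[(a)] $\bar q(\theta)-\E\bar q(\theta)\overset{p}\to0$ for each $\theta$, and $\nabla_\theta\bar q(\theta_M^*)-R_M\overset{p}\to0$;
\item[(b)] $\|\Omega_M\|\le C$;
\item[(c)] $\sqrt n\,\lambda_M'\bar q(\theta_M^*)\overset{d}\to N(0,1)$ for any nonrandom $\lambda_M$ with $\lambda_M'\Omega_M\lambda_M=1$.
\end{enumerate}
By parts (vi) and (vii) of Assumption \ref{as:gmm}, the centered elements of $q$ and $\nabla_\theta q$ are regular. Hence \eqref{eq:var} gives (b) and, by Chebyshev's inequality, (a). By (b), $\sigma_M^2\le Cn$. The terms $s=0$ of $\Gamma_{M,1}$ add up to $\sum_i|\Nb(i,r_M)|$, so Assumption \ref{as:clt} implies \eqref{eq:rate}. The vectors $\lambda_M$ in (c) are bounded by (v). Since $\E\bar q(\theta_M^*)=0$, fact (c) is Lemma \ref{lem:clt} for
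\begin{equation}\label{eq:Z}
Z_i=\lambda_M'\big(q(X_i,\theta_M^*)-\E q(X_i,\theta_M^*)\big).
\end{equation}
The rest of the proof uses only (a)--(c) and (i)--(v).

Next, I show consistency. Let $\bar b=n^{-1}\sum_ib(X_i)$. Applying (a) on a finite $\delta$-net of $\Theta$ and (iv) elsewhere gives
\[
\sup_\theta\|\bar q(\theta)-\E\bar q(\theta)\|\le o_p(1)+C(\bar b+\E\bar b)h(\delta).
\]
As $\E\bar b\le C$ and $\delta$ is arbitrary, the left side is $o_p(1)$. By (i) and (iii), so is $\sup_\theta|\widehat Q-Q_M|$. Since $Q_M(\hat\theta)\le2\sup_\theta|\widehat Q-Q_M|$, part (ii) yields $\hat\theta-\theta_M^*\overset{p}\to0$.

With probability tending to one, $\hat\theta$ is therefore inside the ball in (ii), and the first-order condition reads
\[
\widehat R'\widehat\Psi\big[\bar q(\theta_M^*)+\widetilde R(\hat\theta-\theta_M^*)\big]=0.
\]
Here $\widehat R=\nabla_\theta\bar q(\hat\theta)$, and $\widetilde R$ is the average of $\nabla_\theta\bar q$ over the segment from $\theta_M^*$ to $\hat\theta$. Both are within $C\bar b\,h(\|\hat\theta-\theta_M^*\|)$ of $\nabla_\theta\bar q(\theta_M^*)$, so both equal $R_M+o_p(1)$ by (a). The matrices $R_M$, $\Psi_M$, and $(R_M'\Psi_MR_M)^{-1}$ are bounded, and $\sqrt n\,\bar q(\theta_M^*)=O_p(1)$ by (b). Hence
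\[
\sqrt n\,(\hat\theta-\theta_M^*)=-B_M\sqrt n\,\bar q(\theta_M^*)+o_p(1).
\]

Finally, $B_MR_M=I$ gives $\|u\|\le C\|B_M'u\|$ for all $u$, so $V_M^{-1}$ is bounded by (v). For a unit vector $u$, put $\lambda_M=-B_M'V_M^{-1/2}u$. Then $\lambda_M'\Omega_M\lambda_M=1$, and (c) gives
\[
u'V_M^{-1/2}\sqrt n\,(\hat\theta-\theta_M^*)=\sqrt n\,\lambda_M'\bar q(\theta_M^*)+o_p(1)\overset{d}\to N(0,1).
\]
The theorem follows by the Cram\'er--Wold device. \qed

\section{Unbounded Outcomes}\label{sec:unbounded}

Bounded outcomes and Assumption \ref{as:sum} can both be replaced by their consequence (b). The GMM theorem used in the original proof also presupposes a finite variance of this kind. The truncation and the count of triples below are in the manner of \citet{kms}.

\begin{theorem}
Theorem \ref{thm:main} remains true if Assumptions \ref{as:sum} and \ref{as:gmm}(vii) are replaced by $\sup_M\|\Omega_M\|<\infty$. The case $k=2$ of Assumption \ref{as:clt} is again not needed.
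\end{theorem}

\noindent\textbf{Proof}:

Only (a) and (c) have to be checked. Write $r=r_M$. Since $\sigma_M^2\le Cn$, Assumption \ref{as:clt} gives \eqref{eq:rate} and
\begin{equation}\label{eq:rate2}
n^{-3/2}\Gamma_{M,1}\to0,\qquad n^{3/2}\tk_{M,r}^{1-1/p}\to0.
\end{equation}

For (a), clip an element of $q$ or $\nabla_\theta q$ to $[-L,L]$, where $L\ge1$. By (iii), this moves it by at most $C/L$ in $L_1$. By Lemma \ref{lem:cov}, the clipped average has variance at most
\[
CL^2\Big(n^{-2}\sum_i\big(1+|\Nb(i,r)|\big)+\tk_{M,r}\Big)\to0.
\]
Letting $L\to\infty$ proves (a).

For (c), take $Z_i$ from \eqref{eq:Z}. Its $L_p$ norm and Lipschitz constant are at most $C$. Let $F,F'$ be as in Lemma \ref{lem:cov}, with $a,a'\le C$. Let $\Pi,\Pi'$ be products of factors $Z_i$ or $|Z_i|$ with indices in $H,H'$ respectively, and with $m\in\{1,2,3\}$ factors in total. Then
\begin{equation}\label{eq:cov2}
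|\Cov(\Pi F,\Pi'F')|\le C(|H|+|H'|)\,\tk_{M,s}^{1-m/p}.
\end{equation}
For $\tk_{M,s}\ge1$, this is H\"older's inequality. Otherwise, clip each factor to $[-L,L]$. A factor moves by at most $CL^{m-p}$ in the norm of order $p/(p-m+1)$, so by H\"older's inequality the covariance moves by at most $CL^{m-p}$. Lemma \ref{lem:cov} bounds the clipped covariance by $CL^m(|H|+|H'|)\tk_{M,s}$. Take $L=\tk_{M,s}^{-1/p}$, or let $L\to\infty$ if $\tk_{M,s}=0$.

Now use the cubes from the proof of Lemma \ref{lem:clt}, and write each $\xi_c$ as a sum over units. By \eqref{eq:cov2} with $m=1$, the last two sums in \eqref{eq:cf} are at most $Cn^{3/2}\tk_{M,r}^{1-1/p}\to0$. With $m=2$, applied to pairs of units, the first sum of covariances is at most
\[
Cn\tk_{M,r}^{1-2/p}\le C\big(n^{3/2}\tk_{M,r}^{1-1/p}\big)^{2/3}\to0,
\]
because $p\ge4$ and eventually $\tk_{M,r}\le1$.

For the third moments, $\E Z_j=0$ and \eqref{eq:cov2} with $m=3$ give
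\[
n^{3/2}\E|\xi_c|^3\le\sum_{i,i',j\in H_c}\Cov\big(Z_j,Z_i|Z_{i'}|\big)\le C\sum_{i,i',j\in H_c}\tk_{M,\lfloor\min\{\rho(i,j),\rho(i',j)\}\rfloor}^{1-3/p}.
\]
The last sum is symmetric in $i$ and $i'$, so at the cost of a factor two assume $\rho(i,j)\le\rho(i',j)$. Given $i$ and $s=\lfloor\rho(i,j)\rfloor$, there are at most $Cs^{d-1}$ choices of $j$. If $j=i$, there are at most $1+a_M(i,0)$ choices of $i'$. If $j\ne i$, then $i'\ne j$, and every admissible $i'\ne i$ lies in $\Nb(i,r)\setminus\Nb(j,s-1)$. This set also contains $j$, which makes up for the choice $i'=i$, so there are at most $a_M(i,s)$ choices of $i'$. By \eqref{eq:rate2},
\[
\sum_c\E|\xi_c|^3\le Cn^{-3/2}(n+\Gamma_{M,1})\to0.
\]
The right side of \eqref{eq:cf} thus tends to zero uniformly on bounded intervals, and (c) follows as in Lemma \ref{lem:clt}. \qed

\end{document}
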